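# A three-halves law for semidefinite relaxation bounds in bi-quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Ling and Qi showed that a bi-quadratic form in $m+n$ variables with nonnegative mean can be maximized over two unit balls, by semidefinite programming (SDP), with a ratio of order $\max\{m,n\}^{-2}$. We determine how far larger sum-of-squares relaxations improve this ratio. For the relaxation of level $\ell$ in which the objective is imposed as a constraint, the worst-case ratio of the optimal value to the relaxation value is $\Theta(\ell^{3/2}/(mn))$ whenever $3\le \ell\le c\min\{m,n\}$. All constants are absolute, and no complexity assumption is used. The examples also apply to the standard Lasserre hierarchy. For that hierarchy and $m=n$, we show further that a constant ratio requires level $\Omega(n^{7/6})$.

**Keywords** Bi-quadratic optimization · Semidefinite programming relaxation · Sum of squares · Approximation ratio

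**Mathematics Subject Classification** 15A69 · 90C22 · 90C26 · 90C59

## 1 Introduction

We study the bi-quadratic optimization problem

$$\max\ f(x,y):=\mathcal Bxxyy\qquad\text{s.t.}\quad x^\top x\le 1,\quad y^\top y\le 1,\tag{1}$$

where $x\in\mathbb R^m$, $y\in\mathbb R^n$, $\mathcal Bxxyy=\sum\mathcal B_{ijkl}x_ix_jy_ky_l$, and $\mathcal B$ is symmetric in $(i,j)$ and in $(k,l)$. Put $\operatorname{tr}f=\sum_{i,k}\mathcal B_{iikk}$. On the product of the unit spheres, $f$ has mean $\bar f=\operatorname{tr}f/(mn)$, and we denote its maximum there by $f_{\max}$. If $\bar f\ge0$, then $f_{\max}$ is the optimal value of (1), and it is positive unless $f=0$. Problem (1) contains the tests for strong ellipticity and for entanglement witnesses, and it is NP-hard [13].

Zhang, Ling and Qi [20] proved two kinds of results on bi-quadratic problems. The first compares problems having many quadratic constraints with their bi-linear SDP relaxations. The orders of these bounds are attained by Kronecker products of the quadratic examples in [14,16]. The second gives polynomial time approximations. For many constraints, this part uses assumptions (A1) and (A2) of [20], which are incompatible, as one sees by taking traces. For problem (1) with $\bar f\ge0$, however, [20, Theorem 4] gives the ratio

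$$\frac1{2\rho(\rho-1)},\qquad\rho=\max\{m,n\}.\tag{2}$$

A bound of the same order appears in [13]. A remark in [20] raises the question of the size of the relaxations. We ask how much (2) improves when that size is allowed to grow.

A *pseudo-expectation of level* $\ell\ge2$ is a linear functional $L$ on the polynomials in $(x,y)$ of degree at most $2\ell$ such that

$$L(1)=1,\qquad L(h^2)\ge0,\qquad L\big((\|x\|^2-1)q\big)=L\big((\|y\|^2-1)q\big)=0$$

whenever $\deg h\le\ell$ and $\deg q\le2\ell-2$. With $L$ ranging over these functionals, define

$$\lambda_\ell(f)=\max_L L(f),\tag{3}$$

$$\nu_\ell(f)=\sup\big\{\nu:\ \text{some $L$ has }L\big((f-\nu)h^2\big)\ge0\text{ for all }\deg h\le\ell-2\big\}.\tag{4}$$

Then $f_{\max}\le\nu_\ell(f)\le\lambda_\ell(f)$. Problem (3) is Lasserre's relaxation [12]. Problem (4) is its fixed-threshold version, of the kind used in [2,11]. For each $\nu$ it is an SDP feasibility problem of size $(m+n)^{O(\ell)}$. Our main result is that, for an absolute constant $c>0$,

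$$\inf_{f\ne0,\ \bar f\ge0}\ \frac{f_{\max}}{\nu_\ell(f)}=\Theta\Big(\frac{\ell^{3/2}}{mn}\Big)\qquad\text{for }3\le\ell\le c\min\{m,n\}.\tag{5}$$

Thus, for $m=n$, no fixed level of either hierarchy improves the order of (2), and level $cn$ still gives only $O(n^{-1/2})$. For (3) we also show that a constant ratio requires level $\Omega(n^{7/6})$, which is superlinear in the number of variables. These statements concern relaxation values. We do not give a rounding algorithm.

Earlier analyses mostly use other measures of error. He, Li and Zhang [9] obtain ratios of better order than (2) relative to the range of $f$, and Bhattiprolu et al. [3] obtain a trade-off between level and ratio for $\max|f|$. Neither measure controls the error relative to $f_{\max}$ without a further loss. The rate $O(n^2/\ell^2)$ of [5,15] concerns levels above the dimension. Recently, Zeiss and Berta [19] established the rate $\Theta(\ell^{-4})$ for Hermitian forms in fixed dimensions. In the range of (5), the best guarantee we know from earlier work is $\Omega(\ell/(mn))$, which follows from the symmetric extension theorem of Navascués, Owari and Plenio [15]. On the negative side, Harrow, Natarajan and Wu [8] derive lower bounds from constraint satisfaction problems, with errors measured against the operator norm. To our knowledge, both inequalities in (5) are new.

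Section 2 proves the guarantee in (5). Section 3 constructs the matching examples and proves the bound $n^{7/6}$. Section 4 treats complex variables.

**Notation** The symbol $\bullet$ denotes the entrywise inner product of matrices or tensors, and $\|\cdot\|_F$ is the corresponding norm. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. A *flattening* of a tensor is a matrix obtained by dividing its indices into row and column indices. For a multi-index $\alpha$, put $|\alpha|=\sum\alpha_i$ and $\alpha!=\prod\alpha_i!$. The letter $C$ denotes absolute constants.

## 2 Relaxation bounds for the bi-quadratic model

We compare a pseudo-expectation with the Gaussian distribution that has the same mean and covariance. The difference consists of third and fourth cumulants, which we measure in the following norm.

**Definition 1** For $\mathcal D=(\mathcal D_{ijkl})\in\mathbb R^{m\times m\times n\times n}$, let $[\mathcal D]$ be the largest spectral norm of the four flattenings in which $k$ is a row index and $l$ is a column index.

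Since $[\mathcal D]\le\|\mathcal D\|_F$, the next lemma extends, up to a constant, the real form of the separable ball theorem of Gurvits and Barnum [6]. With an unspecified constant, it can be deduced from the noncommutative Khintchine inequalities of Haagerup and Pisier [7]. We give a direct proof.

**Lemma 1** *If $p=\mathcal Wxxyy$ is nonnegative, then $|\mathcal W\bullet\mathcal D|\le\frac52[\mathcal D]\operatorname{tr}p$ for every $\mathcal D$.*

*Proof* Let $\mathcal D$ attain $\beta=\max\{\mathcal W\bullet\mathcal D:[\mathcal D]\le1\}$, and let $W_{ij},D_{ij}$ be the $n\times n$ slices. Exchanging $k$ and $l$ preserves $[\cdot]$, so we may assume that every $D_{ij}$ is symmetric. For independent standard Gaussian vectors $g,h\in\mathbb R^m$, put

$$W(g,h)=\sum g_ih_jW_{ij},\qquad X=\sum g_ih_jD_{ij}.$$

Since $W(g\pm h,g\pm h)\succeq0$, we have $\pm W(g,h)\preceq\frac12(W(g,g)+W(h,h))$. Working in an eigenbasis of $X$ and using $|a|\le1+a^2/4$ gives

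$$\beta=E\,W(g,h)\bullet X\le\tfrac12E\,\big(W(g,g)+W(h,h)\big)\bullet\big(I+\tfrac14X^2\big).\tag{6}$$

The formula for Gaussian fourth moments yields

$$E\,W(g,g)\bullet X^2=\Big(\sum_iW_{ii}\Big)\bullet\sum_{a,b}D_{ab}^2+2\,\mathcal W\bullet\mathcal D',\qquad\mathcal D'_{ijkl}=\sum_{b,s}\mathcal D_{ibks}\mathcal D_{jbsl}.$$

Here $\sum W_{ii}\succeq0$ and $\sum D_{ab}^2\preceq I$, so the first term is at most $\operatorname{tr}p$.

Each of the four flattenings of $\mathcal D'$ is a product of two flattenings of $\mathcal D$, each tensored with an identity matrix. In the first factor, $k$ is a row index and $b,s$ are column indices. In the second, $b,s$ are row indices and $l$ is a column index. Hence $[\mathcal D']\le1$, and $E\,W(g,g)\bullet X^2\le\operatorname{tr}p+2\beta$. The same holds for $h$. Now (6) gives $\beta\le\frac54\operatorname{tr}p+\frac12\beta$, as required. □

Next we reweight a pseudo-expectation, as in [2]. Choosing the weight by maximizing a high moment is the argmax principle of Jeronimo, Wu and Xu [11]. Here we optimize over the shape of an ellipsoid as well as its center, which controls the variance of every quadratic form.

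**Lemma 2** *Let $L$ have level $\ell\ge3$, and put $s=\ell-2$, $t=20/s$ and $z=(x,y)$. There is a sum of squares $w$ of degree at most $2s$, with $L(w)>0$, that has the following property. If $\tilde Eq=L(wq)/L(w)$, $\zeta=z-\tilde Ez$ and $\Sigma=\tilde E\zeta\zeta^\top$, then*

$$\Sigma\preceq tI,\qquad\tilde E\big(\zeta^\top U\zeta-\Sigma\bullet U\big)^2\le4t^2\|U\|_F^2\quad\text{for every matrix }U.\tag{7}$$

*Proof* For quadratic polynomials, write $q\preceq q'$ if $q'-q$ is a sum of squares plus a linear combination of $\|x\|^2-1$ and $\|y\|^2-1$. Consider the compact convex set of pairs $(c,V)$ with $V$ symmetric and

$$\|c\|\le2,\qquad\|V\|\le\tfrac12,\qquad2t\|V\|_F^2\le1.$$

On this set $\|z-c\|^2\preceq12$. Therefore

$$\psi=20-(z-c)^\top(I-V)(z-c)-2t\|V\|_F^2$$

satisfies $1\preceq\psi\preceq20$. Choose $(c,V)$ to maximize $L(\psi^{s+1})$, and let $w$ be a sum of squares that represents $\psi^s$ modulo the sphere equations. Then $L(w)\ge1$, and $\tilde E$ is a pseudo-expectation of level 2. In particular, $\|\tilde Ez\|\le\sqrt2$ and $\operatorname{tr}\Sigma\le2$.

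Let primes denote derivatives along a line on which $(c,V)$ can move in both directions. The second-order condition is $sL(\psi^{s-1}\psi'^2)\le-L(\psi^s\psi'')$. Since $\psi\preceq20$, it implies

$$\tilde E\,\psi'^2\le-t\,\tilde E\,\psi''.\tag{8}$$

The gradient of $L(\psi^{s+1})$ in $c$ is a positive multiple of $(I-V)(\tilde Ez-c)$. A move towards $\tilde Ez$ is feasible, so $c=\tilde Ez$, an interior point. Moving $c$ in the direction $(I-V)^{-1}b$, we obtain from (8)

$$4b^\top\Sigma b\le2t\,b^\top(I-V)^{-1}b\le4t\|b\|^2.$$

Thus $\Sigma\preceq tI$ and $\|\Sigma\|_F^2\le2t$.

The gradient in $V$ is a positive multiple of $V^*-V$, where $V^*=\Sigma/(4t)$. We have $\|V^*\|\le\frac14$ and $2t\|V^*\|_F^2\le\frac14$, so $V=V^*$ is also interior. In a symmetric direction $U$,

$$\psi'=\zeta^\top U\zeta-\Sigma\bullet U,\qquad\psi''=-4t\|U\|_F^2.$$

Hence (8) gives (7). A general $U$ may be replaced by its symmetric part. □

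**Theorem 1** *For all $m,n$, all $\ell\ge3$ and every bi-quadratic form $f$,*

$$\nu_\ell(f)-f_{\max}\le C\,\frac{mn}{\ell^{3/2}}\,(f_{\max}-\bar f).$$

*In particular, if $\bar f\ge0$, then $f_{\max}\ge(1+Cmn\ell^{-3/2})^{-1}\nu_\ell(f)$.*

*Proof* The form $p=f_{\max}\|x\|^2\|y\|^2-f=\mathcal Wxxyy$ is nonnegative, and $\operatorname{tr}p=mn(f_{\max}-\bar f)$. Let $L$ be feasible for $\nu$ in (4), and take $\tilde E$ from Lemma 2. Then $\tilde Ef\ge\nu$, so $\nu-f_{\max}\le-\tilde Ep$.

Define $\kappa_3=\tilde E\zeta^{\otimes3}$, $\mathcal C=\tilde E\zeta^{\otimes4}-\Sigma\otimes\Sigma$, and

$$(\kappa_4)_{abcd}=\mathcal C_{abcd}-\Sigma_{ac}\Sigma_{bd}-\Sigma_{ad}\Sigma_{bc}.$$

Both $\kappa_3$ and $\kappa_4$ are symmetric tensors. We bound their flattenings with at least one index on each side.

By (7) and the Cauchy–Schwarz inequality, those of $\kappa_3$ have norm at most $2t^{3/2}$. As a square matrix, $\mathcal C$ satisfies $0\preceq\mathcal C\preceq4t^2I$, so the square flattenings of $\kappa_4$ have norm at most $6t^2$. For a unit vector $b$ and the coordinate vectors $e_i$,

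$$\sum_i\|\mathcal C(b\otimes e_i)\|^2\le4t^2\,\tilde E\big[(b^\top\zeta)^2\|\zeta\|^2\big]\le48t^3,\qquad\|\Sigma b\|\,\|\Sigma\|_F\le\sqrt2\,t^{3/2}.$$

The remaining flattenings of $\kappa_4$ therefore have norm at most $10t^{3/2}$. As $t\le20$, both bounds for $\kappa_4$ are at most $27t^{3/2}$.

Write $\tilde Ez=(\bar x,\bar y)$, where $\|\bar x\|,\|\bar y\|\le1$, and let $\hat z$ be Gaussian with this mean and covariance $\Sigma$. Expanding $p$ at the mean gives

$$\tilde Ep-Ep(\hat z)=2\,\mathcal W\bullet(\bar x\otimes\kappa_3^{xyy})+2\,\mathcal W\bullet(\kappa_3^{xxy}\otimes\bar y)+\mathcal W\bullet\kappa_4^{xxyy},$$

where superscripts select blocks of coordinates. Apply Lemma 1 to each term, exchanging the roles of $x$ and $y$ in the second. Since $Ep(\hat z)\ge0$, we get

$$-\tilde Ep\le\tfrac52(4+4+27)\,t^{3/2}\operatorname{tr}p.$$

The theorem follows from $t\le60/\ell$. □

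## 3 Worst-case examples for the bi-quadratic problem

The preceding proof suggests that a worst-case example should exploit the third cumulant. We first construct a cubic form on which relaxations of linear degree lose a constant factor. We then place it inside a nonnegative bi-quadratic form of small trace.

### 3.1 An auxiliary cubic model

We use a random cubic form and the pseudo-calibration method of Barak et al. [1]. The lower bounds for random tensors in [10,17] reach degrees that are a small power of the dimension. We need linear degree and an inequality constraint, so we give a complete proof. It rests on a formal Cholesky factorization of the moment matrix.

Let $u$ be standard Gaussian in $\mathbb R^k$. For polynomials in $u$, put $\langle g,h\rangle=E\,gh$ and $\|h\|^2=\langle h,h\rangle$. Let $h_\alpha$ be the orthonormal Hermite polynomials. Order multi-indices by total degree, breaking ties lexicographically. This order is invariant under translation.

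An *edge* is an element $e=(i_1,i_2,i_3,j)$ of $\{1,\dots,k\}^3\times\{1,\dots,N\}$. Its *vertices* are $i_1,i_2,i_3$, and $u^e=u_{i_1}u_{i_2}u_{i_3}$. For a multi-index $H$ on the edges, define $\omega(H)\in\mathbb N^k$ by $\prod_e(u^e)^{H_e}=u^{\omega(H)}$. With one indeterminate $z_e$ for each edge, put

$$\mu=\prod_e(1+z_eu^e),\qquad G_{\alpha\beta}=\langle h_\alpha,\mu h_\beta\rangle.$$

We have $G=I$ at $z=0$. Gram–Schmidt orthogonalization therefore gives a unique upper triangular matrix $Q$ of formal power series in $z$ with

$$Q^\top GQ=I,\qquad Q|_{z=0}=I.\tag{9}$$

To bound its coefficients, we use the classical connection between triangular factorizations and the Toda flow [18].

**Lemma 3** *The coefficients of $z^H$ in $Q_{\alpha\beta}$ and in $G_{\alpha\beta}$ have absolute value at most $2^{|\beta|/2}\,216^{|H|}\sqrt{\omega(H)!}$.*

*Proof* Put $a_i=\partial/\partial u_i$ and $a_i^*=u_i-a_i$. Consider a word $W$ in these operators with $\gamma_i$ letters of index $i$. It maps $h_\beta$ to a multiple of $h_{\beta+\sigma}$, where $\sigma\in\mathbb Z^k$ depends only on $W$. The multiplier is nonnegative and at most

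$$\sqrt{(\beta+\gamma)!/\beta!}\le2^{(|\beta|+|\gamma|)/2}\sqrt{\gamma!}.\tag{10}$$

Multiplication by $u^{\omega(H)}$ is a sum of $8^{|H|}$ words, so the claim for $G$ follows.

On formal linear combinations of words, define a linear map $\pi$ by $\pi W=W$, $\frac12W$ or $0$, according as $\sigma<0$, $\sigma=0$ or $\sigma>0$. On the corresponding matrices, $\pi$ takes the strictly upper triangular part plus half the diagonal. Let $\{W,W'\}$ be the expansion of the commutator by the Leibniz rule. It has one signed word for each pair of letters $a_i,a_i^*$ lying in different factors, and that pair is deleted.

Expand $M_0=\sum_e\log(1+z_eu^e)$ in words, and define formal series in $t$ by

$$\dot M=\{\pi M,M\},\qquad\dot R=-R\,\pi M,\qquad M(0)=M_0,\qquad R(0)=1.$$

The coefficients of $t^j$ have order at least $j$ in $z$, so we may substitute $t=1$.

For a symmetric matrix $X$, we have $\pi X+(\pi X)^\top=X$, and hence the commutator $[\pi X,X]$ is symmetric. By induction on the order in $t$, the matrix of $M$ is symmetric. Differentiation also gives $RMR^{-1}=M_0$. Consequently $Z=R^\top\exp(tM_0)R$ satisfies

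$$\dot Z=-(\pi M)^\top Z+ZM-Z\,\pi M,\qquad Z(0)=I.$$

The unique solution is $Z=I$. As $R$ is upper triangular and $\exp M_0=\mu$, we conclude that $Q=R(1)$.

For a series $X$ of words, form $|X|$ by replacing each coefficient by its absolute value and each word by the commutative monomial $w^\gamma$. Let $\ll$ denote coefficientwise inequality, and let $\nabla$ and the Laplacian $\Delta$ act on $w$. Then $|\{X,X'\}|\ll\nabla|X|\cdot\nabla|X'|$. So $\phi=|M|$ satisfies

$$\partial_t\exp\phi\ll(\nabla\phi\cdot\nabla\phi)\exp\phi\ll\Delta\exp\phi,\qquad\partial_t|R|\ll|R|\,\phi.$$

Comparing successive coefficients in $t$, we find

$$|R(1)|\ll\exp\int_0^1\phi\,dt\ll\exp\phi(1)\ll\exp(\Delta)\prod_e(1-8z_ew^e)^{-1}.$$

The coefficient of $z^H$ on the right is $8^{|H|}\exp(\Delta)w^{\omega(H)}$. By (10), a variable with exponent $b$ in $w^{\omega(H)}$ contributes, apart from $2^{\beta_i/2}$, at most

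$$\sum_{j\le b/2}\frac{b!}{j!\,(b-2j)!}\sqrt{2^{b-2j}(b-2j)!}=\sqrt{b!}\sum_{j\le b/2}\Big(\frac{b!\,2^{b-2j}}{j!\,j!\,(b-2j)!}\Big)^{1/2}\le\sqrt{b!\,(b/2+1)4^b}\le3^b\sqrt{b!}.$$

Here we used Cauchy–Schwarz and the multinomial theorem. Since $|\omega(H)|=3|H|$, the lemma follows. □

**Lemma 4** *Suppose that $z^H$ has a nonzero coefficient in $Q_{\alpha\beta}$ or $G_{\alpha\beta}$, and let $S$ be the support of $H$. Call a vertex $i$ free if $\alpha_i=\beta_i=0$. For $F\subseteq S$, let $V(F)$ be the set of free vertices that occur in $F$ but not in $S\setminus F$. Then $|V(F)|\le\frac32|F|$.*

*Proof* For $G$, the entries of $H$ are 0 or 1, and each free vertex must occur an even number of times. This gives the claim.

For $Q$, suppose that $F$ is a minimal violating set, and put $V=V(F)$. Take a nonempty $F'\subseteq F$. By minimality, the number of vertices of $V$ occurring in $F'$ is

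$$v=|V|-|V(F\setminus F')|>\tfrac32|F'|.$$

In $u^{F'}=\prod_{e\in F'}u^e$, let $o$ be the number of variables in $V$ with exponent one, and let $b$ be the degree in the variables outside $V$. Then $3|F'|\ge b+2v-o$, so $o>b$.

Let $E_V$ integrate out the variables in $V$. The expression $E_V[u^\gamma u^{F'}]$ vanishes unless $u^\gamma$ has degree at least $o$ in those variables. In that case its degree is less than $|\gamma|$. Writing $\mu_F=\prod_{e\in F}(1+z_eu^e)$, we deduce that $E_V\mu_F=1$, and that $E_V[u^\gamma\mu_F]$ is a combination of monomials $u^{\gamma'}$ with $\gamma'\le\gamma$.

Set $z_e=0$ for $e\notin S$. Let $P$ be the orthonormal polynomial of index $\beta$ for the weight $\mu_{S\setminus F}$ in the variables outside $V$. The two properties of $E_V$ give

$$\langle P,\mu_SP\rangle=1,\qquad\langle P,\mu_Su^\gamma\rangle=0\quad\text{for all }\gamma<\beta.$$

By uniqueness in the Gram–Schmidt process, $P=\sum_{\alpha'}Q_{\alpha'\beta}h_{\alpha'}$. But $P$ involves no $z_e$ with $e\in F$, which contradicts the assumption on $z^H$. □

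Now fix $A\ge1$ and substitute $z_e=\eta\tau_e$, where $\eta=A/(k\sqrt N)$ and the $\tau_e$ are independent uniform signs. Let $Q_a^{(d)}$ and $G_a^{(d)}$ be the homogeneous parts of degree $a$ in $z$ of the blocks with $|\alpha|,|\beta|\le d$. Put $\Lambda_d=(6k/d)^{2d}$. We shall repeatedly use the fact that $k^{-1}\ln\Lambda_d\to0$ as $d/k\to0$.

**Lemma 5** *There is $c_1=c_1(A)\in(0,\frac14)$ such that, for $0\le a\le c_1k$, $1\le d\le c_1k$ and $N$ sufficiently large in terms of $k$ and $A$,*

$$E\|Q_a^{(d)}\|_F^2\le2\Lambda_d^2\,4^{-a},\qquad E\|G_a^{(d)}\|_F^2\le2\Lambda_d^2\,4^{-a}.$$

*Proof* The blocks have at most $\binom{k+d}{d}^2\le\Lambda_d$ entries, which settles the case $a=0$. For $a\ge1$, an entry $\sum_{|H|=a}c_Hz^H$ has second moment

$$\eta^{2a}\sum_{|J|=a}\ \sum_{H+H'=2J}c_Hc_{H'}.$$

Consider a nonzero term, and let $S,S'$ be the supports of $H,H'$. Apply Lemma 4 to $H$ with $F=S$, and to $H'$ with $F=S'\setminus S$. It shows that $J$ has at most $\frac32|S\cup S'|\le\frac32a$ free vertices. Thus $\omega(J)$ has at most $v=\frac32a+2d\le k$ nonzero coordinates. These coordinates sum to $3a$, so the number of possible vectors $\omega(J)$ is at most

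$$8^a(3k/v)^v\le8^a(3k/a)^{3a/2}(3k/d)^{2d}.$$

Each $J$ arises from at most $3^a$ pairs $(H,H')$, and $\sqrt{\omega(H)!\,\omega(H')!}\le8^a\omega(J)!$. For a given $\omega$, at most $N^a(3a)!/(a!\,\omega!)$ multi-indices $J$ with entries in $\{0,1\}$ satisfy $\omega(J)=\omega$. There are only $O_k(N^{a-1})$ multi-indices with a larger entry.

By Lemma 3 and $(3a)!/a!\le(3a)^{2a}$, the second moment is therefore at most

$$2^d(3k/d)^{2d}\big(CA^2\sqrt{a/k}\big)^a+O_{k,A}(1/N).$$

Choose $c_1$ so that $CA^2\sqrt{c_1}\le\frac14$, and sum over the entries. □

**Proposition 1** *For every $K\ge1$ there are $\delta\in(0,1)$ and $k_0$ with the following property. For $k\ge k_0$, there exist a trilinear form $T$ on $\mathbb R^k$ with $|T(u,v,w)|\le\|u\|\|v\|\|w\|$, and a linear functional $L_0$ on $\mathbb R[v]$ with $L_0(1)=1$, such that every nonzero $h$ of degree at most $\delta k$ satisfies*

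$$0<L_0(h^2)\le2^kE_{v\sim\mathcal N(0,I/k)}\,h(v)^2,\tag{11}$$

$$L_0\Big(\big(T(v,v,v)-K(1+\|v\|^2)^2\big)h^2\Big)\ge0.\tag{12}$$

*Proof* Put $A=80K$ and $D=\lfloor c_1k\rfloor$. We choose small constants $c_2,c_3,\delta$ in that order, then take $k$ large, and finally take $N$ large. Let $\bar\mu$ be the part of $\mu$ of degree at most $D$ in $z$, and define $L_1(q)=\langle q,\bar\mu\rangle$.

*Positivity.* Let $\Omega_\theta$ be the event that

$$\|Q_a^{(d)}\|,\ \|G_a^{(d)}\|\le\theta\Lambda_d2^{-a}\qquad\text{for all }0\le a\le D,\ 1\le d\le D.$$

By Lemma 5 and Markov's inequality, it has probability at least $1-4k^2/\theta^2$. Put $\bar Q=\sum_{a\le D}Q_a^{(d)}$ and $\bar G=\sum_{a\le D}G_a^{(d)}$. The matrix $\bar G$ is the Gram matrix of $L_1$ in degree at most $d$.

By (9), all terms of degree at most $D$ cancel in $\bar Q^\top\bar G\bar Q-I$. On $\Omega_\theta$ with $\theta\le2^{D/4}$, it follows that

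$$\|\bar Q^\top\bar G\bar Q-I\|\le k^3\theta^3\Lambda_d^3\,2^{-D}\le\tfrac12\qquad(d\le c_2k),$$

provided that $c_2<c_1$ is small. In particular, $\bar Q$ is invertible. Since $\|\bar Q\|,\|\bar G\|\le2\theta\Lambda_d$, we obtain

$$\frac{\|h\|^2}{8\theta^2\Lambda_d^2}\le L_1(h^2)\le2\theta\Lambda_d\|h\|^2\qquad(\deg h\le d\le c_2k).\tag{13}$$

*Concentration.* Put $j=\lfloor c_3k\rfloor$ with $c_3\le c_2/6$, and let

$$S=\sum_ez_eu^e,\qquad X=\frac{\|u\|^2}k,\qquad Y=\frac{2S}{A^2k}-\frac{(1+X)^2}4-1.$$

The polynomial $Y^{4j}$ has degree at most $D$ in $\tau$, while each term of $\mu-\bar\mu$ contains more than $D$ distinct signs. Hence $E_\tau L_1(Y^{4j})=E_uE_\tau[\mu Y^{4j}]$. For fixed $u$, as $N\to\infty$,

$$E_\tau[\mu\exp(\sigma S)]=\prod_e\big(\cosh(\sigma\eta u^e)+\eta u^e\sinh(\sigma\eta u^e)\big)\longrightarrow\exp\big((\sigma+\sigma^2/2)A^2kX^3\big),$$

locally uniformly in $\sigma\in\mathbb C$. The coefficient of $\sigma^i$ is a polynomial in $u$ of degree at most $6i$, so its Gaussian integrals against polynomials converge as well. Thus $E_\tau L_1(Y^{4j})\to E\,Y_\infty^{4j}$, where

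$$Y_\infty=2X^3-\frac{(1+X)^2}4-1+\frac{2X^{3/2}g}{A\sqrt k}$$

and $g$ is an independent standard normal variable.

This expression vanishes at $X=1$, $g=0$. For $1\le q\le k$, the $L^q$ norms of $X-1$ and $g/\sqrt k$ are at most $C\sqrt{q/k}$. By Hölder's inequality, $E\,Y_\infty^{4j}\le5^{-4j}$ if $c_3$ is small. So $E_\tau L_1(Y^{4j})\le4^{-4j}$ for large $N$.

We must also bound the negative part of $L_1(Y^{4j})$. By (13), it vanishes on $\Omega_{2^{D/4}}$. Elsewhere it is at most $\|\bar G\|\,E_uY^{4j}$, with $d=6j$. Khintchine's inequality gives $E_{u,\tau}Y^{16j}\le C^j$. Hölder's inequality and Lemma 5 therefore bound the expectation of the negative part by

$$3\Lambda_{6j}\,C^{j/4}\big(4k^22^{-D/2}\big)^{1/4}\le4^{-4j},$$

again for small $c_3$. Thus $E_\tau|L_1(Y^{4j})|\le3\cdot4^{-4j}$. With probability at least $2/3$,

$$L_1\big((2Y)^{4j}\big)\le9\cdot4^{-2j}.\tag{14}$$

*The trilinear form.* Define

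$$T(u,v,w)=\frac1{10\sqrt{kN}}\sum_e\tau_eu_{i_1}v_{i_2}w_{i_3}.$$

For fixed unit vectors, Hoeffding's inequality gives $|T|\le\frac12$ except with probability $2\exp(-25k/2)$. The sphere has a $\frac16$-net with at most $13^k$ points, and the norm of $T$ is at most twice its largest absolute value on triples from this net. Hence the norm is at most 1 with probability tending to one. Fix signs for which this bound, (14) and $\Omega_{k^2}$ all hold.

*The constraint.* The univariate polynomial $\frac12+Y+(2Y)^{2j}$ is nonnegative, so it is a sum of squares. Let $\deg h\le d=\lfloor\delta k\rfloor$, with $\delta\le c_3$. We use (13), (14), Cauchy–Schwarz, and the Gaussian hypercontractive inequality $\|h^2\|\le3^d\|h\|^2$. They give

$$\begin{aligned}L_1\big((1+Y)h^2\big)&\ge\tfrac12L_1(h^2)-L_1\big((2Y)^{4j}\big)^{1/2}L_1(h^4)^{1/2}\\&\ge\Big(\frac1{16k^4\Lambda_d^2}-3^{d+1}4^{-j}\sqrt{2k^2\Lambda_{2d}}\Big)\|h\|^2\ge0,\end{aligned}$$

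if $\delta$ is small. Substitute $u=\sqrt k\,v$ and put $L_0=L_1/L_1(1)$. Then

$$1+Y=\frac{20}A\big(T(v,v,v)-K(1+\|v\|^2)^2\big),$$

which proves (12). Finally, (13) gives (11), because $16k^6\Lambda_d^3\le2^k$ for small $\delta$ and large $k$. □

### 3.2 The bi-quadratic model

Fix $\delta,k_0,T,L_0$ from Proposition 1 with $K=\frac32$. For $k<\min\{m,n\}$, write $x=(x_0,u,\dots)$ and $y=(y_0,v,\dots)$ with $u,v\in\mathbb R^k$.

The term $2x_0T(u,v,v)$ is dominated by $x_0^2\|v\|^2+\|u\|^2\|v\|^2$, but this form has trace of order $k^2$. We save a factor $\sqrt k$ by using one pair of squares when $u$ and $v$ are nearly parallel and another pair when they are not. For $k^{-1/2}\le r\le1$, define

$$p_r(x,y)=\sqrt k\,\|x_0v-y_0u\|^2+\frac{\|u\|^2\|v\|^2}{\sqrt k}+r\,x_0^2\|v\|^2+\frac{(u^\top v)^2}r-2x_0T(u,v,v),\tag{15}$$

$$f_r(x,y)=\frac{\operatorname{tr}p_r}{mn}\|x\|^2\|y\|^2-p_r(x,y).$$

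**Lemma 6** *The following statements hold.*

(a) *$p_r\ge0$ and $\operatorname{tr}p_r\le5k^{3/2}$. Moreover, $\bar f_r=0$ and $0<(f_r)_{\max}\le5k^{3/2}/(mn)$.*

(b) *Let $\xi=(1,rv,0,\dots,0)$. If $\deg h\le\delta k-2$, then*

$$L_0\Big(\big(-p_r(\xi,\xi)-r^3(1+\|v\|^2)^2\big)h^2\Big)\ge0.$$

*Proof* (a) To prove nonnegativity, we may assume $u,v\ne0$. Let $\vartheta$ be their angle, and put $b=|x_0|\|u\|\|v\|^2$. Projection onto $u^\perp$ gives $\|x_0v-y_0u\|\ge|x_0|\|v\||\sin\vartheta|$. By the arithmetic–geometric mean inequality, the first two terms of (15) sum to at least $2b|\sin\vartheta|$, and the next two to at least $2b|\cos\vartheta|$. The last term is at least $-2b$. Hence $p_r\ge0$.

Summing over pairs of coordinate vectors gives $\operatorname{tr}p_r=3k^{3/2}+(r+r^{-1})k$. Since $p_r$ vanishes when $u=v=0$, we have $(f_r)_{\max}=\operatorname{tr}p_r/(mn)$.

(b) The polynomial multiplying $h^2$ is $r^3$ times

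$$2\big(T(v,v,v)-\tfrac32(1+\|v\|^2)^2\big)+2+3\|v\|^2+(1-rk^{-1/2})\|v\|^4.$$

Apply (11) and (12). □

**Theorem 2** *There is an absolute constant $C$ such that, whenever $\ell\ge2$ and $\min\{m,n\}\ge C\ell$, some bi-quadratic form $f$ with $\bar f=0$ satisfies*

$$0<f_{\max}\le C\,\frac{\ell^{3/2}}{mn}\,\nu_\ell(f)\le C\,\frac{\ell^{3/2}}{mn}\,\lambda_\ell(f).$$

*Proof* Take $k=\max\{k_0,\lceil\ell/\delta\rceil\}$, $r=1$ and $f=f_1$. Put $\hat\xi=\xi/\|\xi\|$. For $\deg q\le2\ell$, the expression

$$q^\sharp(v)=\tfrac12\|\xi\|^{2\ell}\big(q(\hat\xi,\hat\xi)+q(-\hat\xi,-\hat\xi)\big)$$

is a polynomial in $v$. Define $L(q)=L_0(q^\sharp)/L_0(1^\sharp)$. The denominator is positive by (11), and $L$ satisfies the sphere equations.

Let $h_+$ and $h_-$ be the even and odd parts of a polynomial $h$ of degree at most $\ell$. Then $(h^2)^\sharp$ is the sum of the squares of the two functions $\|\xi\|^\ell h_\pm(\hat\xi,\hat\xi)$. One is a polynomial of degree at most $\ell$, and the other is $\|\xi\|$ times a polynomial of degree at most $\ell-1$. Thus $(h^2)^\sharp$ is a sum of squares of polynomials of degree at most $\ell$, and $L$ is a pseudo-expectation of level $\ell$.

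Similarly, for $\deg h\le\ell-2$, the polynomial $((-p_1-1)h^2)^\sharp$ equals $-p_1(\xi,\xi)-\|\xi\|^4$ times a sum of squares of polynomials of degree at most $\ell-2$. Lemma 6(b) gives $L((-p_1-1)h^2)\ge0$. Hence $\nu_\ell(f)\ge1$, and Lemma 6(a) completes the proof. □

Theorems 1 and 2 together prove (5). For the hierarchy (3), taking $r<1$ extends the examples to levels above the dimension. Rescaling a witness towards one of its zeros is also the method behind the fixed-dimensional lower bounds in [19].

**Theorem 3** *There is an absolute constant $C$ such that, for $m=n\ge C$ and $\ell\ge n$, some bi-quadratic form $f$ with $\bar f=0$ satisfies*

$$0<f_{\max}\le C\,\frac{\ell^3}{n^{7/2}}\,\lambda_\ell(f).$$

*Consequently, (3) needs level $\Omega(n^{7/6})$ to achieve a constant ratio for all forms with nonnegative mean.*

*Proof* Put $k=n-1$, $R=108^{1/\delta}$ and $r=k/(2R\ell)$. If $r<k^{-1/2}$, the claim is trivial for large $C$, so assume $r\ge k^{-1/2}$. By Lemma 6(a), it suffices to prove $\lambda_\ell(-p_r)\ge r^3/2$.

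Suppose otherwise. The feasible set of (3) is nonempty and compact, so there is no duality gap. Hence

$$p_r+r^3/2=\|H(x,y)\|^2$$

on the spheres, for a vector $H$ of polynomials of degree at most $\ell$. By (15), $\|H\|\le M$ on the spheres, with $M^2=C\sqrt k$. With $\xi=(1,rv)$ and $\hat\xi=\xi/\|\xi\|$, define the analytic map $\Phi(v)=\|\xi\|^2H(\hat\xi,\hat\xi)$. Then

$$P(v):=\|\Phi(v)\|^2=p_r(\xi,\xi)+\tfrac12r^3(1+r^2\|v\|^2)^2$$

is a quartic polynomial. Lemma 6(b) and (11) give

$$L_0(P)\le-r^3/2.\tag{16}$$

For a unit vector $v$, the function $\Phi(\sigma v)$ equals $1+r^2\sigma^2$ times a vector trigonometric polynomial of degree at most $\ell$ in $\vartheta=\arctan(r\sigma)$. This polynomial is bounded by $M$ for real $\vartheta$. By the maximum principle, it is bounded by $M\exp(\ell|\operatorname{Im}\vartheta|)$ for complex $\vartheta$.

For complex $|\sigma|\le R$, we have $|r\sigma|\le\frac12$ and $|\vartheta|\le2rR=k/\ell$. Cauchy's estimate now bounds the homogeneous Taylor components of $\Phi$:

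$$\|\Phi_j(v)\|\le2M3^kR^{-j}\|v\|^j.$$

Put $d=\lfloor\delta k\rfloor$, which is at least 4 for large $n$. For $j\le d$ and $v\sim\mathcal N(0,I/k)$, we have $E\|v\|^{2j}\le3^k$. So (11) gives $L_0(\|\Phi_j\|^2)\le4M^254^kR^{-2j}$. Comparing Taylor series,

$$P=\Big\|\sum_{j\le d}\Phi_j\Big\|^2-\sum_{i,j\le d,\ i+j>d}\Phi_i^\top\Phi_j.$$

By positivity and Cauchy–Schwarz,

$$L_0(P)\ge-4k^2M^2\,54^kR^{-\delta k}=-4k^2M^22^{-k}.$$

Since $r^3\ge k^{-3/2}$, this contradicts (16) for large $k$. The last assertion of the theorem follows because $\lambda_\ell$ is nonincreasing in $\ell$. □

## 4 Extensions and discussions

Consider the complex problem

$$\max\ f(x,y)=(x\otimes y)^HB(x\otimes y)\qquad\text{s.t.}\quad\|x\|\le1,\ \|y\|\le1,\quad x\in\mathbb C^m,\ y\in\mathbb C^n,\tag{17}$$

where $B$ is Hermitian. We define (3) and (4) using real and imaginary parts.

**Theorem 4** *Theorems 1 and 2, and hence (5), hold for (17) with different absolute constants.*

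*Proof* The objective is a real bi-quadratic form in dimensions $2m$ and $2n$, so Theorem 1 applies. For the examples, take $K=\frac92$ in Proposition 1 and put

$$p=\sqrt k\,\|x_0v-y_0u\|^2+\frac{\|u\|^2\|v\|^2}{\sqrt k}+|x_0|^2\|v\|^2+|u^Hv|^2-\tfrac23\operatorname{Re}\big(\overline{x_0}\,T(u,v,\overline v)\big).$$

This is a Hermitian form in $x\otimes y$ whose matrix has trace at most $5k^{3/2}$. Splitting each argument into real and imaginary parts shows that $T$ has norm at most $2\sqrt2<3$ on complex vectors. The proof of Lemma 6(a), with $\cos\vartheta=|u^Hv|/(\|u\|\|v\|)$, therefore gives $p\ge0$. On real vectors, $p$ is the form $p_1$ built from $T/3$. The proof of Theorem 2 then applies, with all imaginary parts set to zero. □

The examples have a direct meaning for entanglement detection. Let $L$ be the functional just constructed and put $j=\lfloor\ell/2\rfloor$. The matrix $L\big((xx^\top)^{\otimes j}\otimes(yy^\top)^{\otimes j}\big)$ is positive semidefinite, is supported on the symmetric subspaces, and is invariant under partial transposes. Its marginal $\varrho=L(xx^\top\otimes yy^\top)$ thus passes the test of Doherty, Parrilo and Spedalieri [4] with $j$ copies of each party. Nevertheless, $L(p)\le-1$, so $\varrho+\varepsilon I$ is entangled for all $0\le\varepsilon<1/(5k^{3/2})$, where $k=O(\ell)$.

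Two questions remain open. The proof of Theorem 1 uses the constraint in (4) to preserve the objective under reweighting, and we do not know whether the same bound holds for (3). We also do not know the exact level needed for a constant ratio when $m=n$. For (4), Theorems 1 and 2 place it between the orders $n$ and $n^{4/3}$.
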